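# The Cost of One Norm Descent Step for Symmetric Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g:R^n\to R^n$ have a continuous symmetric Jacobian whose singular values lie in $[m,M]$ everywhere, and put $\kappa=M/m$. The Gauss-Newton based BFGS method of Li and Fukushima allows $\|g\|$ to rise slightly at each iteration. We show that removing this allowance has a polynomial price. For every deterministic or randomized derivative-free method, there is a smooth $g$ of this kind on which $\Omega(\min\{n,\sqrt\kappa\})$ evaluations are needed to reduce the initial residual by any amount. Three evaluations suffice for affine $g$. Conversely, if $m$ and $M$ are known, $O(\kappa\ln(2\kappa))$ evaluations always suffice. If convex combinations of the Jacobians also have singular values in $[m,M]$, as in our hard examples, a randomized method needs only $O(\sqrt\kappa\ln^2(2\kappa))$ evaluations. For this class and $n\ge\sqrt\kappa$, the lower bound is therefore sharp up to logarithmic factors.

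**Key words:** symmetric equations, norm descent, derivative-free method, lower bound, evaluation complexity

## 1 Introduction

A quasi-Newton direction for an equation $g(x)=0$ need not be a descent direction of $\|g\|$. For symmetric Jacobians, Li and Fukushima [6] dealt with this difficulty by combining a difference approximation of $\nabla g(x_k)g_k$ with the line search test

$$\|g(x_k+\lambda p_k)\|^2\le(1+\epsilon_k)\|g_k\|^2-\sigma_1\|\lambda g_k\|^2-\sigma_2\|\lambda p_k\|^2, \tag{1.1}$$

where $g_k=g(x_k)$ and $\epsilon_k>0$. Their global convergence theorem requires the Jacobian to be continuous, bounded and uniformly nonsingular. Gu, Li, Qi and Zhou [4] later obtained a BFGS method with true norm descent. This suggests that the term $\epsilon_k$ is dispensable.

We ask what it costs to dispense with it: how many evaluations of $g$ are needed to find one point $x$ with $\|g(x)\|<\|g(x_0)\|$? Let the singular values of $\nabla g$ lie in $[m,M]$ on all of $R^n$, and put $\kappa=M/m$. If $g$ is affine, the point

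$$x=x_0-M^{-2}[g(x_0+g_0)-g_0]$$

will do, so lower bounds for linear equations, such as those in [7], say nothing about this question. For nonlinear $g$, the best upper bound we know of is $O(\kappa^2)$. It follows from the recent method of Su, Zhang and Zhao [9], which halves the residual at that cost.

We prove three results.

1. Every method, even a randomized one, needs $\Omega(\min\{n,\sqrt\kappa\})$ evaluations on some smooth equation of this class (Theorem 3.1).
2. A deterministic method that knows $m$ and $M$ succeeds with $O(\kappa\ln(2\kappa))$ evaluations (Theorem 4.1).
3. If convex combinations of the Jacobians satisfy the same bounds, a randomized method that knows $m$ and $M$ succeeds with probability at least $3/4$ using $O(\sqrt\kappa\ln^2(2\kappa))$ evaluations (Theorem 5.1).

The hard equations satisfy the hypothesis of the third result, so the exponent $1/2$ is optimal under that hypothesis. Without it, a gap between the exponents $1/2$ and $1$ remains.

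Several ingredients come from earlier work. Hiding the descent directions of a cone is an idea from nonsmooth optimization; see Kornowski and Shamir [5]. The use of Wishart matrices against adaptive queries is due to Braverman, Hazan, Simchowitz and Woodworth [1]. Lemma 4.2 uses integration in gradient space, as does Proposition 2.6 of [9]. Exponentially distributed momentum steps appear in [3] and [11].

Section 2 constructs the hard equations and Section 3 proves the lower bound. Section 4 gives the deterministic algorithm, and Section 5 its accelerated extension.

## 2 Hard Equations and Their Properties

Fix $M\ge m>0$. All norms are Euclidean or the induced operator norms.

**Assumption A** The map $g:R^n\to R^n$ is continuously differentiable, $\nabla g(x)$ is symmetric, and

$$m\|p\|\le\|\nabla g(x)p\|\le M\|p\|,\qquad\forall x,p\in R^n. \tag{2.1}$$

This is Assumption A of [6] on the whole space. It implies that $g=\nabla f$ for some function $f$. We also use a stronger condition.

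**Assumption C** Assumption A holds, and (2.1) remains true when $\nabla g(x)$ is replaced by any convex combination of Jacobians of $g$.

A *method* is given $n,m,M$ and a point $x_0$ with $g_0=g(x_0)\ne0$. It evaluates $g$ exactly at a sequence of points, each a measurable function of the earlier answers and a random seed. The point it returns is counted among these points. In the lower bound, the method may also receive the value of $f$ at each point.

For a decomposition $R^n=E_+\oplus E_-$, not necessarily orthogonal, let $\mathcal K(m,M)$ be the set of symmetric matrices $H$ such that $\|H\|\le M$ and

$$\xi^TH\xi\ge m\|\xi\|^2\quad(\xi\in E_+),\qquad \eta^TH\eta\le-m\|\eta\|^2\quad(\eta\in E_-).$$

This set is closed and convex.

**Lemma 2.1** *If $g$ is continuously differentiable and all its Jacobians lie in $\mathcal K(m,M)$, then Assumption C holds.*

**Proof** For $H\in\mathcal K(m,M)$, $\xi\in E_+$ and $\eta\in E_-$, we have

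$$(\xi-\eta)^TH(\xi+\eta)\ge m(\|\xi\|^2+\|\eta\|^2)\ge m\|\xi-\eta\|\,\|\xi+\eta\|.$$

Hence $\|H(\xi+\eta)\|\ge m\|\xi+\eta\|$. □

Thus Assumption C covers strongly convex-concave saddle point problems with bounded Hessians. The method is not told the subspaces $E_\pm$.

We now define the hard equations. Let $1\le d<n$, and write $x=(t,y,y')\in R\times R^d\times R^{n-d-1}$. Let $a$ be the first coordinate vector of $R^d$. We call a symmetric $d\times d$ matrix $A$ *admissible* if

$$d^{-1}I\preceq A\preceq600dI,\qquad\text{and}\qquad a^Tp=1,\quad p^TAp\le36\quad\text{for some }p\in R^d. \tag{2.2}$$

For positive definite $A$ and $\delta\ge0$, put $\omega=(\delta^2+t^2+y^TAy)^{1/2}$ and

$$f_\delta(x)=t+\frac12y^TAy+\frac12\|y'\|^2+12\,t\,a^Ty+\frac t6(\omega-\delta). \tag{2.3}$$

This function is continuously differentiable, it is smooth where $\omega>0$, and $\|\nabla f_\delta(0)\|=1$. For admissible $A$, we take $E_+=\{t=0\}$ and let $E_-$ be spanned by

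$$q=\big(1,\,-p/\sqrt{p^TAp},\,0\big).$$

**Lemma 2.2** *Let $A$ be admissible.*

*(i) Wherever $\omega>0$, we have $\nabla^2f_\delta\in\mathcal K(1/(2d),912d)$.*

*(ii) If $\delta>0$, then $\nabla^2f_\delta$ is Lipschitz continuous with constant $(600d)^{3/2}/\delta$.*

*(iii) If $(a^Ty)^2\le72^{-2}y^TAy$, then $\|\nabla f_\delta(x)\|\ge1-\delta/6$.*

**Proof** Differentiate along a direction $\dot x=(\dot t,\dot y,\dot y')$, and put $\zeta^2=\dot t^2+\dot y^TA\dot y$. Since $\omega^2$ is quadratic, the directional derivatives of $\omega$ satisfy

$$|D\omega|\le\zeta,\qquad0\le D^2\omega\le\zeta^2/\omega,\qquad D^3\omega=-3D\omega\,D^2\omega/\omega.$$

Using $|t|\le\omega$, we get

$$|D^2(t\omega)|\le3\zeta^2,\qquad|D^3(t\omega)|\le6\zeta^3/\omega. \tag{2.4}$$

We have $\zeta^2\le600d\|\dot x\|^2$, and a symmetric trilinear form attains its norm on the diagonal. So the second bound in (2.4) gives (ii).

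The first bound gives $\|\nabla^2f_\delta\|\le600d+12+300d\le912d$. For $\dot x\in E_+$, it gives

$$D^2f_\delta\ge\tfrac12\dot y^TA\dot y+\|\dot y'\|^2\ge\|\dot x\|^2/(2d).$$

For $\dot x=q$ we have $\zeta^2=2$ and $\|q\|^2\le1+d$, so that

$$D^2f_\delta\le1-24/6+1=-2\le-\|q\|^2/(2d).$$

This proves (i). Finally, under the hypothesis of (iii),

$$\partial f_\delta/\partial t\ge1+12a^Ty+(\omega-\delta)/6\ge1-\delta/6.\qquad\square$$

For $\delta=0$ we must remove the singularity without changing the function away from it.

**Lemma 2.3** *Let $A$ be admissible and $\rho>0$. There is a $C^\infty$ function $f$ whose Hessians lie in $\mathcal K(1/(4d),1000d)$ and whose value and gradient agree with those of $f_0$ whenever $(t,y)=0$ or $\|(t,y)\|\ge\rho$.*

**Proof** The variable $y'$ is separated in (2.3), so we work with $(t,y)$ alone. Convolve $f_0$ with a smooth probability density supported in the ball of radius $\sigma$. Add an affine function so that the value and gradient at $0$ are those of $f_0$, and call the result $f^\sigma$.

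The gradient of $f_0$ is Lipschitz continuous. Hence the Hessians of $f^\sigma$ are averages of Hessians of $f_0$ and lie in $\mathcal K(1/(2d),912d)$. As $\sigma\to0$, the affine correction tends to zero, and $f^\sigma\to f_0$ in $C^2$ on the shell $\rho/2\le\|(t,y)\|\le\rho$.

Let $\chi$ be a smooth function that is supported in the open ball of radius $\rho$ and equals $1$ on the ball of radius $\rho/2$. Then $f=f_0+\chi(f^\sigma-f_0)$ has the required properties for small $\sigma$. □

## 3 Lower Bound

By Lemma 2.2 (iii), a method must find a vector $y$ for which $(a^Ty)^2/y^TAy$ is not too small. Such a vector exists by (2.2). We choose $A$ at random so that it is hard to find.

Let $d\ge2$, let $X$ be a $d\times(d+1)$ matrix with independent standard normal entries, and put

$$W=XX^T,\qquad A=W+d^{-1}I. \tag{3.1}$$

We use the identity $\mathbb E[1/\chi_\nu^2]=1/(\nu-2)$, valid for $\nu\ge3$.

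**Lemma 3.1** *If $d\ge13$, then $A$ is admissible with probability at least $5/6$.*

**Proof** We have $\mathbb E\|X\|\le\sqrt d+\sqrt{d+1}$ [10, Theorem 7.3.1]. By Markov's inequality, with probability at least $11/12$,

$$\|A\|\le144(4d+2)+1\le600d.$$

Let $\xi^T$ be the first row of $X$ and $X_1$ the matrix of the other rows. Put $p=(1,-(X_1X_1^T)^{-1}X_1\xi)$. Then $a^Tp=1$, and $X^Tp$ is the projection of $\xi$ onto the two-dimensional kernel of $X_1$. So $\mathbb E\,p^TWp=2$.

Each diagonal entry of $(X_1X_1^T)^{-1}$ is the inverse squared distance from a row of $X_1$ to the span of the other rows. It is therefore distributed as $1/\chi_3^2$, and

$$\mathbb E\|p\|^2=1+\mathbb E\operatorname{tr}(X_1X_1^T)^{-1}=d.$$

Thus $\mathbb E\,p^TAp=3$, and $p^TAp\le36$ with probability at least $11/12$. □

**Lemma 3.2** *Let $N<d$. Suppose that each of $y_1,\dots,y_N\in R^d$ is determined by the earlier products $Wy_i$ and a seed independent of $W$. Then there is a random variable $\Gamma\ge0$ such that*

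$$\mathbb E\,\Gamma\le\frac N{d-N},\qquad(a^Ty_j)^2\le\Gamma\,y_j^TWy_j\quad(j=1,\dots,N).$$

**Proof** Fix the seed. By Gram-Schmidt orthogonalization, adding a new vector whenever $y_j$ lies in the previous span, we obtain orthonormal vectors $u_1,\dots,u_N$ such that $y_j\in\operatorname{span}\{u_1,\dots,u_j\}$ and $u_j$ is determined by $Wu_1,\dots,Wu_{j-1}$.

We recall one step of the Bartlett decomposition. Let $\mathcal W(E,\nu)$ be the law of $YY^T$, where $Y$ has $\nu$ independent standard normal columns in a subspace $E$. Let $S=YY^T$, let $u\in E$ be a fixed unit vector, and put $\gamma=\sqrt{u^TSu}$ and $\ell=Su/\gamma$. Then $\ell=\gamma u+\xi$, where

- $\gamma^2$ has law $\chi^2_\nu$;
- $\xi$ is standard normal in $E\cap u^\perp$;
- $S-\ell\ell^T$ has law $\mathcal W(E\cap u^\perp,\nu-1)$.

These three objects are independent. To see this, condition on $Y^Tu$ and rotate $R^\nu$ so that this vector lies on the positive first axis.

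Put $S_0=W$, and define

$$\gamma_j=\sqrt{u_j^TS_{j-1}u_j},\qquad\ell_j=S_{j-1}u_j/\gamma_j=\gamma_ju_j+\xi_j,\qquad S_j=S_{j-1}-\ell_j\ell_j^T.$$

Since $Wu_j=\sum_{i\le j}\ell_i\ell_i^Tu_j$, the vector $u_{j+1}$ is determined by $\ell_1,\dots,\ell_j$. By induction, the law of $S_j$ given $\ell_1,\dots,\ell_j$ is $\mathcal W(\{u_1,\dots,u_j\}^\perp,d+1-j)$.

Now put $a_0=a$ and

$$\alpha_j=a_{j-1}^Tu_j/\gamma_j,\qquad a_j=a_{j-1}-\alpha_j\ell_j.$$

Then $a_j$ is orthogonal to $u_1,\dots,u_j$. Let $\mathbb E_j$ denote expectation given $\ell_1,\dots,\ell_{j-1}$. Under this conditioning, $\gamma_j^2$ has law $\chi^2_{d-j+2}$ and $\xi_j$ is standard normal in dimension $d-j$. Hence

$$\mathbb E_j\alpha_j^2=\frac{(a_{j-1}^Tu_j)^2}{d-j}$$

and

$$\mathbb E_j\|a_j\|^2=\|a_{j-1}\|^2-(a_{j-1}^Tu_j)^2+(d-j)\mathbb E_j\alpha_j^2=\|a_{j-1}\|^2.$$

It follows that $\mathbb E\|a_j\|^2=1$ and that $\Gamma=\sum_{j\le N}\alpha_j^2$ has mean at most $N/(d-N)$.

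For $y\in\operatorname{span}\{u_1,\dots,u_N\}$, we have

$$a^Ty=\sum_{j\le N}\alpha_j\ell_j^Ty,\qquad y^TWy=\sum_{j\le N}(\ell_j^Ty)^2.$$

The Cauchy-Schwarz inequality completes the proof. □

We can now prove the lower bound. The case $\delta=0$ concerns norm descent by any amount.

**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Let $0\le\delta<1$, and let $N$ be a positive integer with $N\le c\min\{n,\sqrt\kappa\}$. For every method, there is a $C^\infty$ map $g$ satisfying Assumption C, with $g_0\ne0$, such that with probability at least $1/2$ each of the first $N$ points $x$ evaluated by the method satisfies*

$$\|g(x)\|\ge(1-\delta)\|g_0\|.$$

*If $\delta>0$, then $g$ can be chosen so that $\nabla g$ is Lipschitz continuous with constant $M^2/(\delta\|g_0\|)$.*

**Proof** Put $d=(1+12\cdot72^2)N$. For small $c$ we have $n>d$ and $\kappa\ge4000d^2$. After translating $x$ and multiplying $g$ by a constant, we may assume that $x_0=0$, $M=1000d$ and $m\le1/(4d)$.

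Run the method on $f_\delta$, with $A$ given by (3.1). The answer at $x=(t,y,y')$ is determined by $x$ and $Wy$. By Lemma 3.2 and Markov's inequality, with probability at least $11/12$ all $N$ points satisfy

$$(a^Ty)^2\le72^{-2}y^TAy. \tag{3.2}$$

By Lemma 3.1, this event and admissibility hold together with probability at least $3/4$. So we can fix an admissible $A$ for which (3.2) holds at all $N$ points with probability at least $3/4$ over the seed.

If $\delta>0$, take $g=\nabla f_\delta$ and apply Lemmas 2.1 and 2.2.

If $\delta=0$, consider the event that one of the $N$ points of the run on $f_0$ satisfies $0<\|(t,y)\|<\rho$. Its probability tends to zero as $\rho\to0$. Choose $\rho$ so that it is at most $1/4$, and let $g=\nabla f$ with $f$ as in Lemma 2.3. Assumption C holds by Lemma 2.1. Outside this event, the runs on $f$ and $f_0$ have the same points and the same answers, so Lemma 2.2 (iii) gives the conclusion. □

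**Remark** (1) When $M=1$ and the initial BFGS matrix is $I$, the first direction in [6] satisfies $\|p_0\|\le\|g_0\|$. Then (1.1) holds for all $\lambda\le\min\{1,\epsilon_0/(3+\sigma_1+\sigma_2)\}$. The cost of that iteration is bounded independently of $n$ and $\kappa$. By Theorem 3.1, no method with strict norm descent has this property. For $\kappa\ge n^2$, its first iteration can cost a fixed fraction of a full difference Jacobian.

(2) For $\delta=0$, the modulus of continuity of $\nabla g$ depends on the method through $\rho$. This is unavoidable, because a known modulus lets a method choose a sufficiently short difference step. For $\delta>0$, the Lipschitz constant does not depend on the method.

## 4 A Norm Descent Algorithm

The usual way to obtain descent is to shorten the difference step, but Assumption A gives no bound on how short it must be. The algorithm of this section lengthens it instead.

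Put $\mu=1/\kappa$ and $e=g_0/\|g_0\|$. For a parameter $\tau>0$, define

$$G(z)=\frac{g(x_0+\tau z)-g_0}{M\tau},\qquad h(z)=e^TG(z).$$

Then $G(0)=0$ and $G=\nabla F$ for some $F$. Whatever the value of $\tau$, the map $G$ inherits Assumption A or C from $g$, with constants $\mu$ and $1$.

**Lemma 4.1** *Let Assumption A hold, let $\beta,R>0$, and take $\tau=\beta\|g_0\|/(MR^2)$. If $h(z)\le-\beta$ and $\|z\|\le R$, then*

$$\|g(x_0+\tau z)\|^2\le(1-\beta^2/R^2)\|g_0\|^2.$$

**Proof** Since $\|G(z)\|\le R$, the left-hand side is at most $\|g_0\|^2-2M\tau\beta\|g_0\|+M^2\tau^2R^2$. □

So it is enough to make $h$ negative. For $r>0$, consider the mean value of $h$ on the segment $[z-re,z+re]$:

$$\Phi(z,r)=\frac12\int_{-1}^1h(z+tre)\,dt=\frac{F(z+re)-F(z-re)}{2r}.$$

Its partial derivatives are

$$v(z,r)=\nabla_z\Phi=\frac{G(z+re)-G(z-re)}{2r},\qquad b(z,r)=\frac{\partial\Phi}{\partial r}.$$

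From $\|\nabla G\|\le1$ and $G(0)=0$ we obtain

$$\|v\|\le1,\quad|b|\le\tfrac12,\quad\|\nabla_zv\|\le\frac1r,\quad\Big\|\frac{\partial v}{\partial r}\Big\|\le\frac2r,\quad\Phi(0,1)\le\tfrac12. \tag{4.1}$$

The next lemma shows that any increase of $\Phi$ caused by lengthening the segment can be offset by moving it.

**Lemma 4.2** *Under Assumption A,*

$$\|v\|\ge\mu,\qquad|b|\le\frac{\|v\|^2}{2\mu}. \tag{4.2}$$

*Under Assumption C, (4.2) also holds for every convex combination $(v,b)$ of pairs $(v(z_j,r_j),b(z_j,r_j))$.*

**Proof** By Hadamard's theorem [8, 5.3.10], a $C^1$ map of $R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism onto $R^n$. We may therefore define

$$\pi(s)=G^{-1}\big(G(z-re)+2rsv\big),\qquad0\le s\le1.$$

This path joins $z-re$ to $z+re$, and $\|\pi'\|\le2r\|v\|/\mu$. Its length is at least $2r$, which gives $\|v\|\ge\mu$.

Let $\bar G=\frac12[G(z+re)+G(z-re)]$. Then

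$$-2r^2b=F(z+re)-F(z-re)-2r\bar G^Te=\int_0^1(G(\pi)-\bar G)^T\pi'\,ds=2r\int_0^1(s-\tfrac12)v^T\pi'\,ds.$$

The last expression has absolute value at most $r^2\|v\|^2/\mu$, proving (4.2).

For convex weights $\lambda_j$, put

$$\tilde F(z)=\sum_j\lambda_jr_j^{-2}F(z_j+r_jz).$$

Under Assumption C, $\nabla\tilde F$ satisfies Assumption A with constants $\mu$ and $1$. Its pair $(v,b)$ at $(0,1)$ is the given convex combination, so the first part applies. □

**Algorithm 1**

**Step 0.** Put $\tau=\|g_0\|/(900\kappa^4M)$, $z_0=0$, $r_0=1$ and $k:=0$.

**Step 1.** If $r_k\ge4\kappa$, go to Step 3.

**Step 2.** Put $r_{k+1}=(1+\mu/4)r_k$ and

$$z_{k+1}=z_k-\tfrac12\big[G(z_k+r_{k+1}e)-G(z_k-r_{k+1}e)\big].$$

Increase $k$ by one and return to Step 1.

**Step 3.** Divide $[z_k-r_ke,z_k+r_ke]$ into $\lceil4\kappa\rceil$ equal parts. Evaluate $g(x_0+\tau z)$ at their midpoints $z$, and return the point with the smallest residual.

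**Theorem 4.1** *Under Assumption A, Algorithm 1 uses at most $14\kappa\ln(5\kappa)$ evaluations and returns a point $x$ with*

$$\|g(x)\|^2\le\Big(1-\frac1{900\kappa^4}\Big)\|g_0\|^2.$$

**Proof** Put $v_k=v(z_k,r_{k+1})$, so that $z_{k+1}=z_k-r_{k+1}v_k$. For $r\in[r_k,r_{k+1}]$, (4.1) and (4.2) give

$$\|v(z_k,r)\|\le\|v_k\|+\mu/2\le\tfrac32\|v_k\|.$$

Integrating the bound on $b$ in (4.2), we get

$$\Phi(z_k,r_{k+1})\le\Phi(z_k,r_k)+\tfrac9{32}r_k\|v_k\|^2.$$

By (4.1), the gradient step in $z$ lowers $\Phi(\cdot,r_{k+1})$ by at least $\frac12r_{k+1}\|v_k\|^2$. Hence

$$\Phi(z_{k+1},r_{k+1})-\Phi(z_k,r_k)\le-\tfrac7{32}\mu^2r_k=-\tfrac78\mu(r_{k+1}-r_k).$$

At Step 3 we have $4\kappa\le r_k\le5\kappa$, and summation gives

$$\Phi(z_k,r_k)\le\tfrac12-\tfrac78\mu(r_k-1)\le-\tfrac12\mu r_k.$$

Some point of the segment therefore has $h\le-\mu r_k/2$. It lies within $\mu r_k/4$ of one of the midpoints, and there $h\le-\mu r_k/4\le-1$.

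Also $\|z_k\|\le\sum_{j\le k}r_j\le(4\kappa+1)r_k\le25\kappa^2$. So Lemma 4.1 applies with $\beta=1$ and $R=30\kappa^2$. Finally, $k\le5\kappa\ln(5\kappa)$, and the number of evaluations is $1+2k+\lceil4\kappa\rceil\le14\kappa\ln(5\kappa)$. □

## 5 Extension

Under Assumption C, Lemma 4.2 prevents the gradients at different segments from cancelling. We use this to accelerate the search.

Let $\varphi(r)=4r^{3/2}$ for $r\ge1/9$, and continue $\varphi$ by its tangent line for $r<1/9$. For $w=(z,r)\in R^{n+1}$, define

$$\Psi(w)=F(z+re)-F(z-re)-\varphi(r)+2\mu r^2.$$

The gradient of $\Psi$ is computed from two values of $g$. It is Lipschitz continuous with constant $2+9+4\le16$. Also $\Psi(0,1)\le-1$, and for $r\ge1/9$,

$$\nabla_z\Psi=2rv,\qquad\frac{\partial\Psi}{\partial r}=\frac\Psi r+2rb-\frac{\varphi(r)}{2r}+2\mu r. \tag{5.1}$$

**Lemma 5.1** *Let Assumption C hold. If the points $w_j=(z_j,r_j)$, $j=1,\dots,k$, satisfy $r_j\ge1/9$ and $\Psi(w_j)\le0$, then*

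$$\Big\|\sum_j\nabla\Psi(w_j)\Big\|^2\ge\frac\mu2\Big(\sum_j\sqrt{\varphi(r_j)}\Big)^2.$$

**Proof** Write the sum of the gradients as $S=(S_z,S_r)$ and put $T=\sum_jr_j$. Let $(\bar v,\bar b)$ be the convex combination of the pairs $(v(w_j),b(w_j))$ with weights $r_j/T$. Then $S_z=2T\bar v$, and Lemma 4.2 gives

$$T\le\frac{\|S_z\|}{2\mu},\qquad2T^2|\bar b|\le\frac{\|S_z\|^2}{4\mu}.$$

Sum the second identity in (5.1) and multiply by $T$. This yields

$$\frac T2\sum_j\frac{\varphi(r_j)}{r_j}\le2T^2|\bar b|+2\mu T^2+T|S_r|\le\frac{3\|S_z\|^2}{4\mu}+\frac{\|S\|^2}{4\mu}\le\frac{\|S\|^2}\mu.$$

By the Cauchy-Schwarz inequality, the left-hand side is at least $\frac12\big(\sum_j\sqrt{\varphi(r_j)}\big)^2$. □

Put

$$\Lambda=\ln(512\kappa^3),\qquad\theta=(64\Lambda)^{-2},\qquad N=\big\lceil3\Lambda\theta^{-1}(23\sqrt{\theta\kappa}+1)\big\rceil.$$

Then $N=O(\sqrt\kappa\,\Lambda^2)$.

**Algorithm 2**

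**Step 0.** Choose $\tau$ as in Lemma 4.1 with $\beta=\mu/32$ and $R=80N\kappa^2$. Put $w=(z,r):=(0,1)$, $S:=0$ and $u:=1$.

**Step 1.** If $u/2\ge\varphi(r)-\mu r^2$, or if $N$ iterations have been made, go to Step 4.

**Step 2.** Draw a new exponential random variable $s$ with mean $1$. Put

$$\hat w:=w-sS/32,\qquad w:=\hat w-\nabla\Psi(\hat w)/16,\qquad S:=S+\nabla\Psi(\hat w).$$

**Step 3.** If $\|S\|^2/64\ge\theta u$, *restart* by putting $u:=u+\|S\|^2/64$ and $S:=0$. Return to Step 1.

**Step 4.** Choose $\lceil6\sqrt\kappa\rceil$ independent uniform points $z'$ on $[z-re,z+re]$. Evaluate $g(x_0+\tau z')$ at each, and return the point with the smallest residual.

Write $K=\|S\|^2/64$. Whenever an iteration begins, the tests in Steps 1 and 3 imply

$$\tfrac14<r<16\kappa^2,\qquad1\le u<2\varphi(r)<\min\{16r^2,512\kappa^3\},\qquad K<\theta u. \tag{5.2}$$

The algorithm cannot evaluate $\Psi$, but we will show that $u$ provides a reliable bound for it. We use the Dubins-Savage inequality [2]. It states that if $Z_1,Z_2,\dots$ have finite conditional means $E_j$ and variances $V_j$ given the past, then for $\alpha,\eta>0$,

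$$\mathbb P\Big(\sum_{j\le k}(Z_j-E_j-\alpha V_j)\ge\eta\ \text{ for some }k\Big)\le\frac1{1+\alpha\eta}. \tag{5.3}$$

**Lemma 5.2** *Let Assumption A hold. With probability at least $9/10$, every $s$ drawn is at most $4\Lambda$, and $\Psi(w)\le-u/2$ at every visit to Step 1.*

**Proof** Consider one iteration, starting from $w$ and $S$. Put $\Delta=-S/32$, $P=\nabla\Psi(\hat w)$ and

$$Z=[\Psi(\hat w)-\Psi(w)]-P^T\Delta-\|P\|^2/64. \tag{5.4}$$

The gradient step lowers $\Psi$ by at least $\|P\|^2/32$, and $K$ changes by $-P^T\Delta+\|P\|^2/64$. A restart preserves $K+u$. Since $\Psi+K+u\le0$ initially, after $k$ iterations we have

$$\Psi(w)+K+u\le Z_1+\dots+Z_k. \tag{5.5}$$

For a locally Lipschitz function $\psi$ whose derivative has polynomial growth,

$$\mathbb E[\psi(s)-\psi(0)]=\mathbb E\psi'(s),\qquad\mathbb E[\psi(s)-\psi(0)]^2\le4\,\mathbb E\psi'(s)^2. \tag{5.6}$$

The identity is integration by parts. The inequality follows by applying the identity to $(\psi-\psi(0))^2$ and using Cauchy-Schwarz.

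Condition on the past and put $\sigma^2=\mathbb E\|P\|^2$. The identity in (5.6) gives $\mathbb EZ=-\sigma^2/64$. As functions of $s$, the first and third terms in (5.4) have derivatives bounded in absolute value by $\|P\|\|\Delta\|$ and $\frac12\|P\|\|\Delta\|$. So the three terms have standard deviations at most $2\sigma\|\Delta\|$, $\sigma\|\Delta\|$ and $\sigma\|\Delta\|$. Therefore

$$\operatorname{Var}Z\le16\sigma^2\|\Delta\|^2=K\sigma^2\le-64\theta u\,\mathbb EZ.$$

Fix $U\ge1$. Apply (5.3) with $\alpha=1/(64\theta U)$ and $\eta=U/4$, replacing $Z_j$ by zero unless iteration $j$ is made and begins with $u\le U$. Then $E_j+\alpha V_j\le0$. So, except with probability $256\theta$, all partial sums over these iterations are less than $U/4$.

There are at most $2\Lambda$ powers of two in $[1,1024\kappa^3)$. The last statement holds for all these values of $U$, except with probability $512\Lambda\theta<1/20$. If iteration $k$ begins with the value $u$, choose the power of two $U\in[u,2u)$. Since $u$ never decreases, we get $Z_1+\dots+Z_k<u/2$, and (5.5) gives $\Psi(w)\le-u/2$ at the next visit to Step 1.

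Finally, $\Lambda>6$ and $N\le14000\Lambda^3\sqrt\kappa$. Hence some $s$ exceeds $4\Lambda$ with probability at most $N\exp(-4\Lambda)<1/20$. □

**Lemma 5.3** *Let Assumption C hold. On the event of Lemma 5.2, Algorithm 2 reaches Step 4 with $r>1/8$ and $\Phi(z,r)\le-\mu r/2$, and every point of $[z-re,z+re]$ has norm at most $R$.*

**Proof** Consider an iteration from $w=(z,r)$ through $\hat w=(\hat z,\hat r)$ to $w^+=(z^+,r^+)$. By (5.2),

$$\|\hat w-w\|\le\Lambda\sqrt{\theta u}=\sqrt u/64<r/16. \tag{5.7}$$

Thus $\hat r>1/9$ and $\varphi(\hat r)\ge\varphi(r)/2>u/4$. Since $\Psi(w)\le0$, (5.1) and (4.1) give $\partial\Psi/\partial r\le3r$ at $w$. By (5.7), this derivative is at most $4r$ at $\hat w$. Consequently

$$r^+\ge r-r/16-r/4>1/8.$$

Suppose that the iteration does not end in a restart. Then $\|S\|<8\sqrt{\theta u}$ both before and after it, so $\|\nabla\Psi(\hat w)\|<16\sqrt{\theta u}$. Hence

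$$\Psi(\hat w)\le\Psi(w^+)+\tfrac3{32}\|\nabla\Psi(\hat w)\|^2\le-u/2+24\theta u<0.$$

After $k$ consecutive such iterations beginning with $S=0$, Lemma 5.1 gives

$$64\theta u>\|S\|^2\ge\mu k^2u/8.$$

So $k<23\sqrt{\theta\kappa}$, and each cycle between restarts has at most $23\sqrt{\theta\kappa}+1$ iterations.

Each restart multiplies $u$ by at least $1+\theta$. By (5.2), fewer than $3\Lambda/\theta$ cycles are begun. The total number of iterations is therefore less than $N$, and the loop ends by the first test in Step 1. At that time

$$2r\Phi(z,r)=\Psi(w)+\varphi(r)-2\mu r^2\le-\mu r^2.$$

It remains to bound the final point. Every move from $w$ to $\hat w$ has length less than $\kappa^2$. In each iteration except possibly the last, $K<512\kappa^3$ both before and after Step 2, so the gradient step has length less than $23\kappa^{3/2}$. The last $\hat w$ thus satisfies $\|\hat w\|\le1+24N\kappa^2$. Since $\|\nabla\Psi(0)\|=2$, the final point satisfies $\|w\|\le2\|\hat w\|+1\le51N\kappa^2$. Hence $\|z\|+r\le\sqrt2\|w\|\le R$. □

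**Theorem 5.1** *Under Assumption C, Algorithm 2 uses $O(\sqrt\kappa\ln^2(2\kappa))$ evaluations of $g$. With probability at least $3/4$, it returns a point $x$ with*

$$\|g(x)\|^2\le(1-c'\kappa^{-8})\|g_0\|^2,$$

*where $c'>0$ is an absolute constant.*

**Proof** The number of evaluations is at most $1+2N+\lceil6\sqrt\kappa\rceil$.

Assume that the event of Lemma 5.2 occurs, and let $l$ be the measure of

$$J=\{t\in[-r,r]\mid h(z+te)<-\mu r/4\}.$$

If $J$ is not the whole interval, each point of $J$ lies within distance $l$ of a point of $[-r,r]\setminus J$. Since $h$ has Lipschitz constant $1$, we then have $h(z+te)\ge-\mu r/4-l$ on $J$. By Lemma 5.3,

$$-\mu r^2\ge\int_{-r}^rh(z+te)\,dt\ge-\mu r^2/2-l^2.$$

In either case $l/(2r)\ge1/(3\sqrt\kappa)$. So with conditional probability at least $1-\exp(-2)$, Step 4 samples a point with $h<-\mu r/4<-\beta$.

Lemma 4.1 applies to this point. Since $N=O(\kappa)$, we have $\beta^2/R^2\ge c'\kappa^{-8}$. The probability of success is at least $\frac9{10}(1-\exp(-2))>3/4$. □

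Theorems 3.1 and 5.1 together give the following result.

**Corollary 5.1** *Let $n\ge\sqrt\kappa$. The least number of evaluations with which a randomized method can reduce the initial residual with probability at least $3/4$, for every $g$ satisfying Assumption C, is $\Omega(\sqrt\kappa)$ and $O(\sqrt\kappa\ln^2(2\kappa))$.*

We end with two comments on scope. First, Algorithms 1 and 2 serve to show how far the lower bound can be raised. They assume exact arithmetic and guarantee only a small decrease, and we do not propose them as practical substitutes for (1.1). Second, we have not determined the optimal exponent of $\kappa$ under Assumption A alone, or for deterministic methods under Assumption C. In both cases, Theorems 3.1 and 4.1 place it between $1/2$ and $1$.

## References

[1] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, *Proceedings of the 33rd Conference on Learning Theory*, 2020.

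[2] L.E. Dubins and L.J. Savage, A Tchebycheff-like inequality for stochastic processes, *Proceedings of the National Academy of Sciences of the U.S.A.*, 53 (1965) 274-275.

[3] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié and A. Taylor, A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip, arXiv:2106.07644, 2021.

[4] G.Z. Gu, D.H. Li, L. Qi and S.Z. Zhou, Descent directions of quasi-Newton methods for symmetric nonlinear equations, *SIAM Journal on Numerical Analysis*, 40 (2002) 1763-1774.

[5] G. Kornowski and O. Shamir, Oracle complexity in nonsmooth nonconvex optimization, *Journal of Machine Learning Research*, 23 (2022).

[6] D. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton based BFGS method for symmetric equations, Technical Report 98006, Department of Applied Mathematics and Physics, Kyoto University, 1998. Journal version: *SIAM Journal on Numerical Analysis*, 37 (1999) 152-172.

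[7] A.S. Nemirovsky, Information-based complexity of linear operator equations, *Journal of Complexity*, 8 (1992) 153-175.

[8] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[9] H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: Geometry, computation, and information, arXiv:2609.06946, 2026.

[10] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[11] Q. Zhang and A. Cutkosky, Random scaling and momentum for non-smooth non-convex optimization, *Proceedings of the 41st International Conference on Machine Learning*, 2024.
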